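# Coalitional predictive control of linear networks: exponential stability under arbitrary switching, without weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the regulation of a constrained network of coupled linear subsystems whose controllers merge into coalitions and split up over time. The guarantees of recursive feasibility known to us need weak coupling, together with a dwell time or a test that admits each change of partition. We give a predictive controller in which every agent holds an additive share of the predicted trajectory and of the constraints. Coalitions pool, re-optimize and redistribute these shares. If the first partition is feasible, the controller is recursively feasible and exponentially stable for every sequence of later partitions, with constants independent of that sequence. With one exchange between neighbours per step, the controller exists exactly when the network is stabilizable. If every coalition is controllable, it needs no communication between coalitions. The region of attraction is a neighbourhood of the origin that depends on the partitions only through the first one. When that is the grand coalition, the region approaches the maximal one as the horizon grows. The general construction uses a model of the whole network; under weak coupling there is a version that does not.

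## 1. Introduction

In coalitional control, the controllers of a network cooperate in groups that change over time, so that communication is spent where it improves performance (Fele et al., 2017). Model predictive control (MPC) is the natural choice for each group when there are constraints. Every change of partition, however, changes the optimization problems and puts feasibility and stability at risk.

Baldivieso-Monasterios and Trodden (2021), referred to below as BT, treat the coupling between coalitions as a disturbance and confine its effect to a tube. Their main result (Theorems 5.2 and 5.3 of the arXiv version) states asymptotic stability when every coalition is controllable and four further hypotheses hold:

- **(H1)** the coupling is weak enough for a tube design to exist for each partition used;
- **(H2)** the tube feedback laws together stabilize the network;
- **(H3)** each switch waits until the state is feasible for the nominal problems of the new partition, which a dwell time ensures;
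- **(H4)** the partition is eventually constant.

The other results that we know of also restrict the switching, or else assume feasibility. Fele et al. (2018) obtain input-to-state stability whichever coalitions form, assuming weak coupling and recursive feasibility. For linear feedback, Maestre et al. (2014) and Chanfreut et al. (2021) switch so as to reduce a global index. Robust coalitional MPC has been extended to planned transitions (Masero et al., 2021), tracking (Chanfreut et al., 2022) and plug-and-play operation (Masero et al., 2023). Most recently, van Dijk et al. (2026) prove recursive feasibility and practical stability when each admissible coalition has an invariant tube and the feasible partition of least value is selected.

A failed link does not wait for a dwell time, and strongly coupled subsystems have no tubes. We therefore give a controller that needs none of (H1)–(H4). The contributions are as follows.

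- In Section 3, we construct the controller. One offline design serves all partitions. With one exchange between neighbours per step, a design exists if and only if the network is stabilizable. Under the controllability assumption of BT, no communication between coalitions is needed.
- In Section 4, we study the set of feasible initial states. It grows when the initial partition is coarsened, and for the grand coalition it approaches the maximal set as the horizon grows.
- In Section 5, we prove that initial feasibility implies recursive feasibility and exponential stability, uniformly over **all** switching signals. We also recover the regions of attraction of BT. For the decentralized partition this needs no restriction on switching. For an intermediate partition, its coalitions must stay together for one initial interval, and Section 6 shows that no controller can avoid such a restriction in general.

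Several ingredients are borrowed. Optimizing offsets to a stabilizing law follows Chisci et al. (2001), and working with closed-loop responses follows Wang et al. (2019). Dividing a constraint among agents goes back to Kornai and Lipták (1965); Trodden (2014) uses margins for the same purpose in parallel MPC. Convexity is used to combine parallel updates in Stewart et al. (2010). Our shares are closest to the local estimates in the learning algorithm COLA (He et al., 2018), whose average equals the true shared vector. We combine these ideas into a closed loop that tolerates every partition signal, and we derive exponential decay from a projection argument.

Section 2 states the problem. The design procedures and the proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is a vector of ones and $\oplus$ is the Minkowski sum. Inequalities and suprema of vectors are taken row by row. A C-set is compact, convex and contains the origin. A PC-set also has the origin in its interior. A matrix is Schur if its spectral radius is below one. A quantity that belongs to some of the subsystems is identified with its extension by zeros.

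## 2. Problem statement and preliminaries

### 2.1. The system and its constraints

The system $x^+=Ax+Bu$ consists of the subsystems

$$x_i^+=A_{ii}x_i+B_iu_i+\sum_{j\in\mathcal M_i}A_{ij}x_j,\qquad i\in\mathcal M=\{1,\dots,M\},\tag{1}$$

where $\mathcal M_i=\{j\ne i:A_{ij}\neq0\}$. Agent $i$ measures $x_i$ and applies $u_i$. Agents $i$ and $j$ are *adjacent* if $j\in\mathcal M_i$ or $i\in\mathcal M_j$. We write

$$y_i=(x_i,u_i),\qquad \ell_i(y_i)=x_i^\top Q_ix_i+u_i^\top R_iu_i,\qquad \ell(y)=\sum_i\ell_i(y_i).$$

A trajectory is *admissible* if $y_i(k)\in\mathbb X_i\times\mathbb U_i$ for all $i$ and $k$. Its *cost* is $\sum_k\ell(y(k))$. The following assumption holds throughout.

**Assumption 1 (Constraints and cost).** The sets $\mathbb X_i,\mathbb U_i$ are PC-sets, and $Q_i,R_i$ are positive definite.

Thus $\mathbb X_i\times\mathbb U_i=\{y_i:H_iy_i\le\mathbf 1\}$, where the rows of $H_i$ form a bounded family of linear functionals. The family is finite for polytopes, but the proofs do not need this.

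### 2.2. Coalitions, partitions and signals

A *coalition* is a non-empty set $c\subseteq\mathcal M$. Its matrices $A_{cc},B_c,A_{cd}$ are the corresponding submatrices of $A$ and $B$, and its constraint sets $\mathbb X_c,\mathbb U_c$ are products.

For partitions of $\mathcal M$, we write $\mathcal C\succeq\mathcal D$ if every coalition of $\mathcal D$ lies within one of $\mathcal C$. The extremes are $\mathcal C^{\rm cen}=\{\mathcal M\}$ and the partition $\mathcal C^{\rm dec}$ into singletons.

A *signal* $\sigma$ assigns a partition $\sigma(k)$ to each time $k\ge0$. Members of a coalition in $\sigma(k)$ may exchange any data at time $k$. The signal is not known in advance. All arguments below follow a single trajectory, so $\sigma$ may depend on the state or be chosen by an adversary.

The next assumption, made by BT, is used only where it is named.

**Assumption 2 (Controllable coalitions).** The pair $(A_{cc},B_c)$ is controllable for every coalition $c$.

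### 2.3. Control problem

We seek a controller that produces admissible trajectories with $|x(k)|\le b\gamma^k|x(0)|$, where $b$ and $\gamma<1$ do not depend on $\sigma$. Its region of attraction and its cost bound should benefit from whatever cooperation $\sigma$ offers. Outside the coalitions, we allow at most one exchange between adjacent agents per step. This is what BT use when all coalitions are singletons.

## 3. MPC with shared predictions

### 3.1. Fallback controller

Agent $i$ has a controller state $\xi_i$, possibly of dimension zero. Whatever the partition, the agents run the *fallback*

$$u=K_1x+K_2\xi+v^u,\qquad \xi^+=K_3x+K_4\xi+v^\xi,\qquad \xi(0)=0.\tag{2}$$

The *offsets* $v_i=(v_i^u,v_i^\xi)$ are chosen by MPC. The fallback is *decentralized* if $K_1,\dots,K_4$ are block diagonal. It is *neighbour-based* if their off-diagonal blocks link adjacent agents only; this includes the decentralized case. The closed-loop matrix is

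$$F=\begin{bmatrix}A+BK_1&BK_2\\K_3&K_4\end{bmatrix}.$$

Let $\Phi(x,v)=(y(t))_{t\ge0}$ be the response of (1)–(2) to the initial state $x$ and the offset sequence $v$, and let $\Phi_i$ be its $i$th component. This map is linear, causal and time-invariant. Agent $j$ *reaches* subsystem $i$ if $\Phi_i(x_j,v_j)\ne0$ for some $x_j,v_j$.

### 3.2. MPC problem for coalition $c$

Choose *weights* $\theta_{ij}\ge0$ with $\sum_j\theta_{ij}=1$, such that $\theta_{ij}>0$ whenever $j$ reaches $i$. For each $i$ with $\theta_{ij}>0$, agent $j$ holds two sequences:

- a *share* $z_{ij}(t)$ of the predicted value of $y_i(t)$;
- an *allowance* $a_{ij}(t)$, which is its part of the right-hand side of $H_iy_i(t)\le\mathbf 1$.

For a coalition $c$, let $\theta_{ic},z_{ic},a_{ic}$ be the sums over $j\in c$, and put $z_c=(z_{ic})_i$. Pairs with zero weight carry zero data and are omitted from all sums and updates. Define

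$$\|z\|_{c,k}^2=\sum_{t\ge k}\sum_i\frac{\ell_i(z_i(t))}{\theta_{ic}}.$$

For disjoint coalitions $c$ and $d$, the Cauchy–Schwarz inequality gives

$$\|z_c+z_d\|_{c\cup d,k}^2\le\|z_c\|_{c,k}^2+\|z_d\|_{d,k}^2,\tag{3}$$

and the inequality holds separately for each $i$ and $t$.

Fix a horizon $N\ge1$. Let $\mathcal N_c(k)$ be the space of offset sequences supported on the agents in $c$ and the times $k,\dots,k+N-1$. The problem for coalition $c$ at time $k$ is

$$\mathbb P_c(k):\quad\min_{\nu\in\mathcal N_c(k)}\|z_c+\Phi(0,\nu)\|_{c,k}^2\quad\text{s.t.}\quad H_i\big(z_{ic}+\Phi_i(0,\nu)\big)(t)\le a_{ic}(t)\quad\forall i,\ t\ge k.$$

When feasible, it minimizes a Hilbert norm over a closed convex subset of a finite-dimensional affine space. The optimal sequence $z_c+\Phi(0,\nu)$ therefore exists and is unique. Among the corrections $\nu$ that produce it, we take the one of least Euclidean norm.

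At time $0$ the shares are $z_{ij}=\Phi_i(x_j(0),0)$. The allowances are given sequences $a^0_{ij}(t)\ge0$ with $\sum_ja_{ij}^0(t)=\mathbf 1$. Let $\mathcal X_c$ be the set of states $x_c(0)$ for which $\mathbb P_c(0)$ is feasible, and let $V_c(x_c(0))$ be its optimal value. Put

$$\mathcal X_{\mathcal C}=\prod_{c\in\mathcal C}\mathcal X_c,\qquad V_{\mathcal C}(x)=\sum_{c\in\mathcal C}V_c(x_c).$$

**Definition 1 (Design).** A *design* consists of a neighbour-based fallback with $F$ Schur, a horizon, weights and initial allowances, such that $\mathcal X_{\mathcal C^{\rm dec}}$ is a neighbourhood of the origin.

### 3.3. Overall algorithm

**Algorithm 1.**

*Initial data:* $v_j=0$, $z_{ij}=\Phi_i(x_j(0),0)$ and $a_{ij}=a^0_{ij}$.

*At time $k$, each coalition $c\in\sigma(k)$ does the following.*

1. Form the sums $z_{ic}$ and $a_{ic}$.
2. Solve $\mathbb P_c(k)$ to obtain $\nu_c$, and put $z_c^*=z_c+\Phi(0,\nu_c)$.
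3. Set $v_c\leftarrow v_c+\nu_c$. For each $j\in c$, set
$$z_{ij}\leftarrow\frac{\theta_{ij}}{\theta_{ic}}z_{ic}^*,\qquad a_{ij}\leftarrow\frac{\theta_{ij}}{\theta_{ic}}a_{ic}.$$
4. Apply (2) with the offset $v_c(k)$.

Step 3 leaves each member with a plan that is feasible within its own allowance, so the coalition may dissolve at once. Nothing is reset or redesigned at a switch. Steps 1–3 use no data from other coalitions, and neither does Step 4 if the fallback is decentralized.

### 3.4. Existence of designs

**Theorem 3.1 (Existence).**

1. A design exists if and only if $(A,B)$ is stabilizable.
2. Under Assumption 2, there is a design whose fallback is decentralized and whose matrix $F$ is nilpotent.

In both cases the horizon may be chosen freely.

The proof uses classical decentralized control theory. The point of part 2 is that Assumption 2 excludes fixed modes, however strong the coupling.

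**Remark 1 (Computation).** The decision variables of $\mathbb P_c(k)$ are the $N$ offset corrections of each member. Suppose that the constraint sets are polytopes and $F^h=0$. Then the predictions vanish from time $k+N+h$ on and the allowances are non-negative, so $\mathbb P_c(k)$ is a finite quadratic program. Otherwise it may have infinitely many constraints. No invariant set is computed. In exchange, an agent needs its response at every subsystem it reaches, which may be the whole network.

## 4. Selection of the initial partition

Only the first partition will matter for feasibility, so we examine the sets $\mathcal X_{\mathcal C}$.

**Proposition 4.1 (Coarsening).** For any design, each $\mathcal X_{\mathcal C}$ is a convex neighbourhood of the origin. If $\mathcal C\succeq\mathcal D$, then $\mathcal X_{\mathcal C}\supseteq\mathcal X_{\mathcal D}$ and $V_{\mathcal C}\le V_{\mathcal D}$ on $\mathcal X_{\mathcal D}$.

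At the decentralized extreme, dividing the constraints loses nothing on product sets.

**Proposition 4.2 (Choice of allowances).** Fix a neighbour-based fallback with $F$ Schur, a horizon and weights. Let $\mathcal P_j$ be neighbourhoods of the origin, and let $\nu_j:\mathcal P_j\to\mathcal N_{\{j\}}(0)$ be maps with $\nu_j(0)=0$. Suppose that $\Phi\big(x,\sum_j\nu_j(x_j)\big)$ is admissible for every $x\in\mathcal P=\prod_j\mathcal P_j$. Then some initial allowances give a design with $\mathcal P\subseteq\mathcal X_{\mathcal C^{\rm dec}}$.

At the centralized extreme, there is no constraint tightening. Let $\mathcal X_\infty$ be the set of initial states of admissible trajectories with $x(k)\to0$. Let $V^*(x)$ be the infimum of the costs of those starting at $x$. No controller has a larger region of attraction or a smaller cost.

**Proposition 4.3 (Centralized partition).** Consider designs with a fixed fallback and $N\to\infty$. Each $x\in\mathcal X_\infty$ lies in $\mathcal X_{\mathcal C^{\rm cen}}$ for all large $N$, and $V_{\mathcal C^{\rm cen}}(x)\to V^*(x)$. Each compact subset of the interior of $\mathcal X_\infty$ lies in $\mathcal X_{\mathcal C^{\rm cen}}$ for all large $N$.

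Each coalition can test $x_c(0)\in\mathcal X_c$ by itself. The agents may therefore start as singletons and repeatedly merge an infeasible coalition with another coalition. If $x(0)\in\mathcal X_{\mathcal C^{\rm cen}}$, this gives a feasible partition after at most $M-1$ merges.

## 5. Coalitional MPC under arbitrary switching

### 5.1. Recursive feasibility and stability

Let $V(k)$ be the sum of the optimal values of $\mathbb P_c(k)$ over $c\in\sigma(k)$. In particular, $V(0)=V_{\sigma(0)}(x(0))$. The main result is the following.

**Theorem 5.1 (Uniform exponential stability).** For any design there are $b>0$ and $\gamma\in(0,1)$ with the following property. For every signal $\sigma$, every $x(0)\in\mathcal X_{\sigma(0)}$ and all $k\ge0$:

1. every problem $\mathbb P_c(k)$, $c\in\sigma(k)$, is feasible, and the closed-loop trajectory is admissible;
2. $|(x(k),u(k),\xi(k))|\le b\gamma^k|x(0)|$;
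3. $V(k+1)\le V(k)-\ell(y(k))$, so the cost from time $k$ on is at most $V(k)$;
4. if $F^h=0$ and $L=N+h$, then $V(k+L)\le\frac{L}{L+1}V(k)$.

The rate in part 4 depends on the network only through $h$.

If a system is not stabilizable, no controller steers a neighbourhood of the origin to the origin. Theorems 3.1 and 5.1 therefore give an exact condition.

**Corollary 5.2 (Exact condition).** With one exchange between adjacent agents per step, the problem of Section 2.3 is solvable on a neighbourhood of the origin if and only if $(A,B)$ is stabilizable. Algorithm 1 then solves it. Under Assumption 2, it does so without communication between coalitions.

### 5.2. Performance and the price of coalitions

The benefit of a coalition outlasts the coalition.

**Corollary 5.3 (One centralized step).** In Theorem 5.1, suppose that $\sigma(k)=\mathcal C^{\rm cen}$. Whatever the later partitions, the cost from time $k$ on is at most that of any admissible trajectory that goes from $x(k)$ to the origin in $N$ steps and stays there.

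By Proposition 4.3, one centralized step at time $0$ also brings the cost arbitrarily close to $V^*(x(0))$ when $N$ is large.

BT aim to balance the cost of regulation against a price for cooperation. For $k\ge1$, define the *gain* $g_c(k)$ as $\sum_{j\in c}\|z_{\{j\}}\|_{\{j\},k}^2$, evaluated before Step 1, minus the optimal value of $\mathbb P_c(k)$. It is non-negative and depends only on data held in $c$. Suppose that a coalition has a price $J_c$ per step, with $J_c=0$ for singletons and $J_c\ge J_{\min}>0$ otherwise.

**Corollary 5.4 (Coalitions that pay for themselves).** In Theorem 5.1, suppose that $g_c(k)\ge J_c$ for all $k\ge1$ and $c\in\sigma(k)$. Then

$$\sum_{k\ge0}\ell(y(k))+\sum_{k\ge1}\sum_{c\in\sigma(k)}J_c\le V(0).$$

Moreover, $\sigma(k)=\mathcal C^{\rm dec}$ after $O\big(1+\log(1+V(0)/J_{\min})\big)$ steps.

Singletons always meet this condition, and under it (H4) becomes a conclusion. The bound does not count the effort of evaluating rejected coalitions.

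### 5.3. Weakly coupled networks

We now compare regions of attraction. The following is the first stage of the design of BT, which is based on Raković et al. (2007).

**Definition 2 (Tube design).** For $c\in\mathcal C$, put $\mathbb W_c=\bigoplus_{d\in\mathcal C\setminus\{c\}}A_{cd}\mathbb X_d$. A *tube design* for $\mathcal C$ consists of an integer $\tau\ge1$ and, for each $c\in\mathcal C$, scalars $\alpha_c^x,\alpha_c^u\in(0,1]$ and matrices with

$$D_{c,0}=I,\qquad D_{c,l+1}=A_{cc}D_{c,l}+B_cG_{c,l},\qquad D_{c,\tau}=0,$$

$$\bigoplus_{l=0}^{\tau-1}D_{c,l}\mathbb W_c\subseteq(1-\alpha_c^x)\mathbb X_c,\qquad\bigoplus_{l=0}^{\tau-1}G_{c,l}\mathbb W_c\subseteq(1-\alpha_c^u)\mathbb U_c.$$

Put $\eta=\max_c(1-\alpha_c^x)<1$. Let $\bar{\mathcal X}_c^N$ be the set of states from which $\bar x^+=A_{cc}\bar x+B_c\bar u$ can reach the origin in $N$ steps with $(\bar x,\bar u)\in\alpha_c^x\mathbb X_c\times\alpha_c^u\mathbb U_c$. The region of attraction of BT for the initial partition $\mathcal C$ is $\bar{\mathcal X}_{\mathcal C}^N=\prod_c\bar{\mathcal X}_c^N$.

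**Theorem 5.5 (Tube regions).** Let $\mathcal C$ have a tube design, and let $\bar{\mathcal X}_{\mathcal C}^N$ be a neighbourhood of the origin, as it is for $N\ge\tau$.

1. If $\mathcal C=\mathcal C^{\rm dec}$, there is a design with horizon $N$ and a decentralized fallback such that $\bar{\mathcal X}_{\mathcal C}^N\subseteq\mathcal X_{\mathcal D}$ for every partition $\mathcal D$.
2. If $\mathcal C=\mathcal C^{\rm dec}$, there is also a local variant, in which each agent holds shares only for itself and adjacent subsystems. For every $\sigma$ and $x(0)\in\bar{\mathcal X}_{\mathcal C}^N$, its trajectory is admissible and $|x(k)|\le b\gamma^k|x(0)|$. Here $b$ is independent of $\sigma$ and $x(0)$, and $\gamma<1$ depends only on $N$, $\tau$ and $\eta$.
3. For any $\mathcal C$, under Assumption 2, there are a time $k_0$ and a controller that is admissible and exponentially stable on $\bar{\mathcal X}_{\mathcal C}^N$, uniformly over all signals with $\sigma(k)\succeq\mathcal C$ for $k<k_0$.

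None of these controllers needs communication between coalitions.

The local variant needs no model of the whole network, and for polytopes it solves finite quadratic programs. It keeps the tube margins, so we do not claim Proposition 4.3 or the cost bounds above for it. Part 3 replaces (H2)–(H4) by a single initial interval of fixed length.

### 5.4. Disturbances

Suppose that a disturbance $d_j(k)$ in a C-set $\mathbb D_j$ is added to the dynamics of subsystem $j$. Put $r_{ij}(t)=\sup_{d_j\in\mathbb D_j}H_i\Phi_i(d_j,0)(t)$.

An agent that knows $d_j(k-1)$ at time $k$, for instance from its neighbours' states, may *record* it before Step 1. To do so it adds $\Phi_i(d_j(k-1),0)(t-k)$ to $z_{ij}(t)$ and $r_{ij}(t-k)$ to $a_{ij}(t)$, for $t\ge k$. The optimization then reacts to measurements.

**Proposition 5.6 (Input-to-state stability).** Fix a design, and suppose that $\sum_j\sum_{t\ge0}r_{ij}(t)\le\varepsilon\mathbf 1$ for all $i$, with $\varepsilon<1$. Start Algorithm 1 with the allowances $(1-\varepsilon)a_{ij}^0$ and with $x(0)\in(1-\varepsilon)\mathcal X_{\sigma(0)}$. Then all problems are feasible, the trajectory is admissible, and

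$$|x(k)|\le b_1\gamma_1^k|x(0)|+b_2\sup_t|d(t)|.$$

The constants $b_1,b_2$ and $\gamma_1<1$ depend neither on $\sigma$ nor on which disturbances are recorded.

## 6. Illustrative examples

### 6.1. Strong coupling

Let $x_1^+=2x_2+u_1$ and $x_2^+=2x_1+u_2$, with $|x_i|\le1$ and $|u_i|\le2$. The partition $\mathcal C^{\rm dec}$ has no tube design, since $\mathbb W_1=[-2,2]\not\subseteq\mathbb X_1$. No static decentralized gain stabilizes the system, because the two closed-loop eigenvalues differ by at least $4$.

The fallback $u_1=-4\xi_1$, $\xi_1^+=x_1$, $u_2=0$ has $F^3=0$. From $(s_1,s_2)$ it produces the states $(2s_2,2s_1)$, $(0,4s_2)$, $(0,0)$, and $u_1$ takes the values $0,-4s_1,-8s_2$. By Proposition 4.2, suitable allowances make the box $|x_1|\le\frac12$, $|x_2|\le\frac14$ feasible for every signal.

The input $u=-Ax$ is always admissible, so $\mathcal X_{\mathcal C^{\rm cen}}=[-1,1]^2$. One joint step at time $0$ thus suffices for the whole constraint set.

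### 6.2. Resetting at each switch

Let

$$x_1^+=x_1+\tfrac12x_2+u_1,\qquad x_2^+=x_2+\tfrac12x_1+u_2,\qquad x_i^+=x_i+u_i\quad(i=3,4),$$

with $|x_i|\le1$, $|u_i|\le2$, $Q_i=q$, $R_i=1$ and $N=10$. The partitions $\{\{1,3\},\{2,4\}\}$ and $\{\{1,4\},\{2,3\}\}$ satisfy (H1) and (H2), with $\tau=1$, $G_{c,0}=-I$, $\alpha_c^x=\frac12$ and $\alpha_c^u=\frac34$. Let the signal alternate between them. Near the origin, (H3) holds and no inequality constraint is active.

At a switch, the controller of BT is initialized at the measured state. Its input is then the sum of the first moves of two plans. The first plan has $N$ steps and ignores the coupling. The second, which we give $N+1$ steps, cancels the coupling predicted by the first.

At $x=(s,s,0,0)$ and in the limit $q\to0$, both plans spread their effort evenly. The two moves are

$$-\frac{s}{10}\qquad\text{and}\qquad-\frac1{11}\sum_{t=0}^{10}\frac s2\Big(1-\frac t{10}\Big)=-\frac s4,$$

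so $x^+=1.15\,x$. By continuity, the factor exceeds one for small $q>0$. Arbitrarily small initial states therefore leave a fixed ball, although every switch satisfies (H3). The uniform bound of Theorem 5.1 thus fails for that controller.

### 6.3. Intermediate partitions need an initial restriction

Consider seven scalar subsystems:

$$x_1^+=u_1,\qquad x_2^+=x_1+u_2,\qquad x_3^+=2x_3+x_2+x_4+u_3,$$
$$x_i^+=x_{i+1}+u_i\quad(i=4,5,6),\qquad x_7^+=u_7.$$

The state bounds are $|x_1|\le\frac12$, $|x_2|\le1$, $|x_3|\le32$ and $|x_i|\le64$ for $i\ge4$. The input bounds are $|u_i|\le0.01$ for $i\le6$ and $|u_7|\le64$.

The partition $\mathcal C=\{\{1\},\{2\},\{3,\dots,7\}\}$ has a tube design with $\tau=5$. The singletons use zero inputs, with $\alpha^x=1$ and $\alpha^x=\frac12$. The large coalition answers a unit error in $x_3$ with $u_7=-32$, so that $x_3$ takes the values $1,2,4,8,16,0$. This gives $\alpha^x=\frac1{32}$ and $\alpha^u=\frac12$. Errors in its other coordinates are not excited by $\mathbb W_c$, and can be cancelled in one step since $B=I$. Both states $(\pm\frac12,0,\dots,0)$ lie in $\bar{\mathcal X}_{\mathcal C}^N$.

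Take $\sigma(0)=\mathcal C$ and $\sigma(k)=\mathcal C^{\rm dec}$ for $k\ge1$. Consider any controller in which adjacent coalitions have one simultaneous exchange per step. The sign of $x_1(0)$ can reach agent 2 at time $0$, agent 3 at time $1$, and agent 7 no earlier than time $5$. Hence $u_7(0),\dots,u_7(4)$ are the same for both signs. In

$$x_3(9)=\sum_{t=0}^82^{8-t}\big(x_2(t)+x_4(t)+u_3(t)\big),$$

no later value of $u_7$ appears. The initial states contribute a difference of $2^7$. Each bracket contains at most six values of $u_1,\dots,u_6$, which contribute at most $6(0.02)(2^9-1)<62$ in total. The two values of $x_3(9)$ therefore differ by more than $64$, and one of them violates its constraint. So the restriction in Theorem 5.5(3) cannot be dropped.

## 7. Conclusions

For constrained linear networks, a change of partition need not threaten feasibility or stability. When agents keep additive shares of the prediction and of the constraints, initial feasibility gives exponential stability under every signal. With one exchange between neighbours per step, stabilizability is the only condition needed on the dynamics.

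Under strong coupling, the construction uses a network-wide model, and the region for a fine initial partition may be small. Coarsening improves the cost bound, but we have not shown that it always lowers the realized cost.

## References

Anderson, B.D.O., Clements, D.J. (1981). Algebraic characterization of fixed modes in decentralized control. *Automatica* 17, 703–712.

Baldivieso-Monasterios, P.R., Trodden, P.A. (2021). Coalitional predictive control: consensus-based coalition forming with robust regulation. *Automatica* 125, 109380. arXiv:2001.10240.

Chanfreut, P., Keijzer, T., Ferrari, R.M.G., Maestre, J.M. (2021). A topology-switching coalitional control and observation scheme with stability guarantees. arXiv:2104.03787.

Chanfreut, P., Maestre, J.M., Ferramosca, A., Muros, F.J., Camacho, E.F. (2022). Distributed model predictive control for tracking: a coalitional clustering approach. *IEEE Trans. Automatic Control* 67.

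Chisci, L., Rossiter, J.A., Zappa, G. (2001). Systems with persistent disturbances: predictive control with restricted constraints. *Automatica* 37, 1019–1028.

Corfmat, J.P., Morse, A.S. (1976). Decentralized control of linear multivariable systems. *Automatica* 12, 479–495.

Fele, F., Maestre, J.M., Camacho, E.F. (2017). Coalitional control: cooperative game theory and control. *IEEE Control Systems Magazine* 37(1), 53–69.

Fele, F., Debada, E., Maestre, J.M., Camacho, E.F. (2018). Coalitional control for self-organizing agents. *IEEE Trans. Automatic Control* 63, 2883–2897.

He, L., Bian, A., Jaggi, M. (2018). COLA: decentralized linear learning. *Advances in Neural Information Processing Systems* 31.

Kornai, J., Lipták, T. (1965). Two-level planning. *Econometrica* 33, 141–169.

Liu, F., Wang, L., Fullmer, D., Morse, A.S. (2019). Distributed feedback control of multi-channel linear systems. arXiv:1912.03890.

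Maestre, J.M., Muñoz de la Peña, D., Jiménez Losada, A., Algaba, E., Camacho, E.F. (2014). A coalitional control scheme with applications to cooperative game theory. *Optimal Control Applications and Methods* 35, 592–608.

Masero, E., Maestre, J.M., Ferramosca, A., Francisco, M., Camacho, E.F. (2021). Robust coalitional model predictive control with predicted topology transitions. *IEEE Trans. Control of Network Systems* 8.

Masero, E., Baldivieso-Monasterios, P.R., Maestre, J.M., Trodden, P.A. (2023). Robust coalitional model predictive control with plug-and-play capabilities. *Automatica* 153, 111053.

Raković, S.V., Kerrigan, E.C., Mayne, D.Q., Kouramas, K.I. (2007). Optimized robust control invariance for linear discrete-time systems: theoretical foundations. *Automatica* 43, 831–841.

Riverso, S., Farina, M., Ferrari-Trecate, G. (2014). Plug-and-play model predictive control based on robust control invariant sets. *Automatica* 50, 2179–2186.

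Stewart, B.T., Venkat, A.N., Rawlings, J.B., Wright, S.J., Pannocchia, G. (2010). Cooperative distributed model predictive control. *Systems & Control Letters* 59, 460–469.

Trodden, P. (2014). Feasible parallel-update distributed MPC for uncertain linear systems sharing convex constraints. *Systems & Control Letters* 74, 98–107.

van Dijk, S., Heemels, W.P.M.H., Chanfreut Palacio, P. (2026). Online adaptive clustering in robust distributed model predictive control. arXiv:2611.13923.

Wang, Y.-S., Matni, N., Doyle, J.C. (2019). A system-level approach to controller synthesis. *IEEE Trans. Automatic Control* 64, 4079–4093.

## Appendix A. Controller design

### A.1. Construction of fallbacks (proof of Theorem 3.1)

Any neighbour-based fallback with $F$ Schur extends to a design, for any $N$. Take $\theta_{ij}=1/M$ and $a_{ij}^0(t)=\theta_{ij}\mathbf 1$. The response $\Phi(x_j,0)$ is bounded by a multiple of $|x_j|$, so $\nu=0$ is feasible for small $x_j$.

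*Part 1.* If $F$ is Schur, every state can be steered to the origin asymptotically, so $(A,B)$ is stabilizable.

For the converse we use relays; Liu et al. (2019) give more general results of this kind. Treat each connected component of the adjacency graph separately. Choose a root and a spanning tree of depth at most $T$, with $T\ge1$. For each $i$, place a chain of $T$ shift registers along the tree path, carrying $x_i$ to the root. A second such chain carries the root's command for $u_i$ to agent $i$. Every update involves only one agent or two adjacent agents.

The chains are nilpotent and have the transfer matrix $s^{-T}I$, which is invertible for $s\ne0$. By the Hautus test, the system from the commands to the delayed states is stabilizable and detectable. An observer-based compensator at the root makes $F$ Schur.

*Part 2.* Consider a jointly controllable and jointly observable system $x^+=Ax+\sum_i\tilde B_iu_i$ of order $n$, with outputs $C_ix$. We use two published facts, both restated in Section II-A of Liu et al. (2019).

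- (Anderson and Clements, 1981.) There are no fixed modes if and only if, for all $s\in\mathbb C$ and every set $S$ of channels with complement $S'$,
$$\operatorname{rank}\begin{bmatrix}sI-A&\tilde B_S\\C_{S'}&0\end{bmatrix}\ge n.$$
- (Corfmat and Morse, 1976.) Let the transfer graph have an arc $j\to i$ when $C_i(sI-A)^{-1}\tilde B_j\not\equiv0$. If it is strongly connected and there are no fixed modes, then some static local output gains make the system controllable and observable through a single channel.

First suppose that the coupling graph, with an arc $j\to i$ for $j\in\mathcal M_i$, is strongly connected. Take $C_ix=x_i$, and let $\tilde B_i$ be the $i$th block column of $B$. Joint observability is clear, and joint controllability follows from Assumption 2.

In the displayed matrix, use the rows $C_{S'}$ to clear the columns of $x_{S'}$. The remaining columns contain the submatrix $[\,sI-A_{SS}\ \ B_S\,]$, which has full row rank by Assumption 2. The rank is therefore at least $n$.

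Suppose that the transfer graph is not strongly connected. Then some non-empty proper set $S$ has no arc to $S'$. Starting at the origin and using only $u_S$, we have $x_{S'}\equiv0$. So $x_S$ evolves according to the controllable pair $(A_{SS},B_S)$ and can take any value. This forces $A_{S'S}=0$, which contradicts the strong connectivity of the coupling graph.

Both facts now apply. After the static gains, a deadbeat observer and a deadbeat gain at one agent make $F$ nilpotent.

In general, apply this construction to each strongly connected component of the coupling graph. Each component inherits Assumption 2. When the components are suitably ordered, $F$ is block triangular with nilpotent diagonal blocks. ∎

### A.2. A linear realization of the tube law

Given a tube design for $\mathcal C^{\rm dec}$, consider the following local law from $e_i$ to $f_i$. It is the realization used by Wang et al. (2019):

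$$\omega_i(k)=e_i(k)-\sum_{l=1}^{\tau-1}D_{i,l}\,\omega_i(k-l),\qquad f_i(k)=\sum_{l=0}^{\tau-1}G_{i,l}\,\omega_i(k-l).\tag{A.1}$$

Its state consists of the previous $\tau-1$ values of $\omega_i$.

**Lemma A.1.** Apply (A.1) to $e_i^+=A_{ii}e_i+B_if_i+w_i$, with any initial condition. Then $\omega_i(k+1)=w_i(k)$ for $k\ge0$. Moreover, if $m\ge0$ and $\omega_i(k-l)\in m\mathbb W_i$ for $0\le l<\tau$, then

$$e_i(k)\in m(1-\alpha_i^x)\mathbb X_i,\qquad f_i(k)\in m(1-\alpha_i^u)\mathbb U_i.$$

*Proof.* By (A.1), $e_i(k)=\sum_{l=0}^{\tau-1}D_{i,l}\omega_i(k-l)$. The inclusions then follow from Definition 2. Since $D_{i,\tau}=0$,

$$e_i(k+1)=\sum_{l=1}^{\tau-1}D_{i,l}\,\omega_i(k+1-l)+w_i(k),$$

which gives the first claim. ∎

## Appendix B. Proofs

### B.1. Proof of Proposition 4.1

The constraints of $\mathbb P_c(0)$ are linear in $(x_c,\nu)$, so $\mathcal X_c$ is convex. If $\nu_c$ and $\nu_d$ are feasible for disjoint coalitions, adding their constraints shows that $\nu_c+\nu_d$ is feasible for $c\cup d$. By (3), its objective value is at most the sum of theirs. Repeating this proves both comparisons. In particular, $\mathcal X_{\mathcal C}$ contains the neighbourhood $\mathcal X_{\mathcal C^{\rm dec}}$. ∎

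### B.2. Proof of Proposition 4.2

Put

$$a'_{ij}(t)=\sup_{x_j\in\mathcal P_j}H_i\Phi_i\big(x_j,\nu_j(x_j)\big)(t).$$

Taking $x_j=0$ shows that $a'_{ij}\ge0$. Also $a'_{ij}=0$ if $\theta_{ij}=0$. The states $x_j$ vary independently, so in each row the sum of the suprema is the supremum of the sum. Admissibility then gives $\sum_ja'_{ij}(t)\le\mathbf 1$. The allowances

$$a^0_{ij}=a'_{ij}+\theta_{ij}\Big(\mathbf 1-\sum_la'_{il}\Big)$$

sum to $\mathbf 1$ and make $\nu_j(x_j)$ feasible for every $x_j\in\mathcal P_j$. ∎

### B.3. Proof of Proposition 4.3

The grand coalition has weights $1$ and allowances $\mathbf 1$. Its problem therefore has the true cost and the true constraints, and $V_{\mathcal C^{\rm cen}}\ge V^*$.

Take an admissible trajectory from $x$ with $x(t)\to0$. The offsets $v^u(t)=u(t)-K_1x(t)$ and $v^\xi(t)=-K_3x(t)$, for $t<N$, reproduce its first $N$ steps and keep $\xi=0$. For large $N$, the free response of the fallback from $(x(N),0)$ is admissible and has cost $O(|x(N)|^2)$. Thus $x\in\mathcal X_{\mathcal C^{\rm cen}}$, and $\limsup_NV_{\mathcal C^{\rm cen}}(x)$ is at most the cost of the chosen trajectory. Taking the infimum gives the limit.

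A compact subset of the interior of $\mathcal X_\infty$ lies in the convex hull of finitely many points of $\mathcal X_\infty$. The last claim follows from the convexity of $\mathcal X_{\mathcal C^{\rm cen}}$. ∎

### B.4. Proof of Theorem 5.1

*Feasibility.* The identities

$$\sum_jz_{ij}(t)=\Phi_i(x(0),v)(t),\qquad\sum_ja_{ij}(t)=\mathbf 1\tag{B.1}$$

hold initially, where $v$ denotes the stored offsets. Step 3 preserves them. Indeed, it keeps each coalition's total allowance, adds $\nu_c$ to $v$, and adds $\Phi(0,\nu_c)$ to the coalition's total share.

Suppose that the problems at time $k$ are feasible, as they are for $k=0$. Multiplying the constraints of $\mathbb P_c(k)$ by $\theta_{ij}/\theta_{ic}$ shows that, after Step 3,

$$H_iz_{ij}(t)\le a_{ij}(t)\qquad\text{for all }i,j\text{ and }t\ge k.\tag{B.2}$$

Summing (B.2) over any coalition $d$ shows that $\nu=0$ is feasible for $\mathbb P_d(k+1)$.

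Past offsets are never changed. So by causality and (B.1), the true value is $y_i(k)=\sum_jz_{ij}(k)$ after Step 3 at time $k$. Summing (B.2) over all agents gives $H_iy_i(k)\le\mathbf 1$. This proves part 1.

*Decrease of $V$.* Let $Z^k=(z_{ij})_{i,j}$ be the array of shares after Step 3 at time $k$. For any such array put

$$\|Z\|_k^2=\sum_{t\ge k}\sum_{i,j}\frac{\ell_i(z_{ij}(t))}{\theta_{ij}}.$$

Splitting a sequence $z_c$ in the proportions $\theta_{ij}/\theta_{ic}$ gives an array whose norm $\|\cdot\|_t$ equals $\|z_c\|_{c,t}$, for every $t$. In particular, $V(k)=\|Z^k\|_k^2$.

Let $P_k$ be the linear map that pools and splits the shares within each coalition of $\sigma(k)$, without optimizing. By (3),

$$\|P_kZ\|_t\le\|Z\|_t\qquad\text{for every }t.\tag{B.3}$$

For $k\ge1$ we have $Z^k=P_kZ^{k-1}+\delta^k$, where $\delta^k$ is obtained by splitting the responses $\Phi(0,\nu_c)$, $c\in\sigma(k)$. Put $\delta^0=Z^0$ and $\Delta_k=\|\delta^k\|_k^2$.

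For $k\ge1$, the sequence $z_c^*$ is the point of least norm in a convex set that contains $z_c$. So $\langle z_c^*,z_c-z_c^*\rangle_{c,k}\ge0$, and hence

$$\|z_c^*\|_{c,k}^2+\|z_c^*-z_c\|_{c,k}^2\le\|z_c\|_{c,k}^2.$$

Summing over $c$ and using (B.3) gives

$$V(k)+\Delta_k\le\|Z^{k-1}\|_k^2\le V(k-1)-\ell(y(k-1)).\tag{B.4}$$

The last inequality is (3) at the single time $k-1$, with $\sum_j\theta_{ij}=1$. This proves part 3.

*Old corrections fade.* Inequality (B.4) says that every correction is paid for by a decrease of $V$. We now bound $V$ by the recent corrections. Unrolling the recursion gives $Z^k=\sum_{s=0}^kP_k\cdots P_{s+1}\delta^s$. By (B.3),

$$\sqrt{V(k)}\le\sum_{s=0}^k\|\delta^s\|_k.\tag{B.5}$$

If $F^h=0$, then $\delta^s(t)=0$ for $t\ge s+L$. At time $k+L$, only the terms $s=k+1,\dots,k+L$ remain in (B.5), and each is at most $\sqrt{\Delta_s}$. By Cauchy–Schwarz and (B.4),

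$$V(k+L)\le L\sum_{s=k+1}^{k+L}\Delta_s\le L\big(V(k)-V(k+L)\big).$$

This proves part 4.

In general, fix $\lambda<1$ larger than the spectral radius of $F$. The space

$$\mathcal E_c=\{\Phi(x_c,\nu):x_c\text{ arbitrary},\ \nu\in\mathcal N_c(0)\}$$

is finite-dimensional. Both $\|z\|_{c,0}$ and $\sup_t\lambda^{-t}\|z\|_{c,t}$ are norms on it, because the components with $\theta_{ic}=0$ vanish. There are finitely many coalitions, so one constant $\Gamma$ satisfies $\|z\|_{c,t}\le\Gamma\lambda^t\|z\|_{c,0}$ for all $c$, $t$ and $z\in\mathcal E_c$.

Each $\delta^s$ is obtained by splitting elements of these spaces, delayed by $s$ steps. Therefore $\|\delta^s\|_k\le\Gamma\lambda^{k-s}\sqrt{\Delta_s}$. By (B.5) and Cauchy–Schwarz,

$$V(k)\le\frac{\Gamma^2}{1-\lambda}E(k),\qquad\text{where}\quad E(k)=\sum_{s=0}^k\lambda^{k-s}\Delta_s.\tag{B.6}$$

Put $U=V+E$, so that $U(0)=2V(0)$. By (B.4) and (B.6),

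$$U(k)=V(k)+\Delta_k+\lambda E(k-1)\le U(k-1)-(1-\lambda)E(k-1)\le\rho\,U(k-1),$$

where $\rho=1-(1-\lambda)^2/(1-\lambda+\Gamma^2)\in(0,1)$. Hence

$$\ell(y(k))\le V(k)\le2\rho^kV(0),\qquad\Delta_k\le2\rho^kV(0).\tag{B.7}$$

*The initial value.* Every feasible sequence for $\mathbb P_c(0)$ lies in $\mathcal E_c$ and is admissible, since $a_{ic}^0\le\mathbf 1$. These sequences are uniformly bounded in the supremum norm. By equivalence of norms, $V_c\le\bar V$ on $\mathcal X_c$ for some $\bar V$.

The set $\mathcal X_c$ contains a closed ball of some radius $r>0$ about the origin. For $0<|x_c|\le r$, multiply the solution at $rx_c/|x_c|$ by $|x_c|/r$. The result is feasible at $x_c$, because $a_{ic}^0\ge0$. Thus $V_c(x_c)\le\bar V|x_c|^2/r^2$. This also holds when $x_c=0$ or $|x_c|>r$. So $V(0)\le b_0|x(0)|^2$, with $b_0$ independent of $\sigma(0)$.

With (B.7), this proves part 2 for $x$ and $u$. The least-norm correction $\nu_c$ is a linear function of its response. Its size is therefore $O(\sqrt{\Delta_k})$ for $k\ge1$, and $O(|x(0)|)$ for $k=0$. At most $N$ corrections contribute to each $v_j(k)$, so the offsets obey an exponential bound of the same kind. Since $F$ is Schur, so does $\xi$. ∎

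### B.5. Proof of Corollaries 5.3 and 5.4

If $\sigma(k)=\mathcal C^{\rm cen}$, then by (B.1) the problem at time $k$ has the true cost and the true constraints. The stored offsets vanish from time $k+N$ on, and $v+\nu$ is arbitrary at the times $k,\dots,k+N-1$. It can therefore generate any given $N$ inputs and make $\xi(k+N)=0$. So every trajectory in Corollary 5.3 is feasible, and $V(k)$ is at most its cost. Theorem 5.1(3) gives the claim.

For Corollary 5.4, the gains are non-negative by (3) and the feasibility of $\nu=0$. By (B.4),

$$\sum_{c\in\sigma(k)}g_c(k)=\|Z^{k-1}\|_k^2-V(k)\le V(k-1)-V(k)-\ell(y(k-1)).$$

Summing over $k\ge1$ gives the bound. A coalition other than a singleton at time $k\ge1$ requires $J_{\min}\le V(k-1)\le2\rho^{k-1}V(0)$, which gives the settling time. ∎

### B.6. Proof of Theorem 5.5

Let $\mu(x)=\min\{m\ge0:x_i\in m\mathbb X_i\text{ for all }i\}$.

*Part 1.* Take (A.1), with $e_i=x_i$ and $f_i=u_i$, as the fallback. Its stability follows from a small-gain argument, in the spirit of Riverso et al. (2014). The coupling $w_i=\sum_{j\in\mathcal M_i}A_{ij}x_j$ lies in $\mu(x)\mathbb W_i$. With zero offsets and any initial condition, Lemma A.1 gives

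$$\mu(x(k))\le\eta\max_{1\le l\le\tau}\mu(x(k-l))\qquad(k\ge\tau).$$

Hence $x$ and $\omega$ tend to zero, and $F$ is Schur.

For $x_j\in\bar{\mathcal X}_j^N$, choose a nominal trajectory $(\bar x_j,\bar u_j)$ as in the definition of that set, and extend it by zeros. Choose the zero trajectory for $x_j=0$. The offsets $v^u=\bar u-K_1\bar x$ and $v^\xi=-K_3\bar x$ are local and vanish from time $N$ on. They make (A.1) act on $e=x-\bar x$ and produce $f=u-\bar u$.

We have $e_i^+=A_{ii}e_i+B_if_i+w_i$, and $\omega_i(t)=0$ for $t\le0$. If the state constraints hold before time $k$, Lemma A.1 applies at time $k$ with $m=1$. Adding the nominal trajectory shows that all constraints hold at time $k$. By induction, the trajectory is admissible. Propositions 4.2 and 4.1, with $\theta_{ij}=1/M$, give the claim.

*Part 2.* Define an auxiliary network of the form (1). Its subsystem $i$ has states $\tilde x_i,p_{ij}$ and inputs $\tilde u_i,\zeta_{ij}$, for $j\in\mathcal M_i$, with

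$$\tilde x_i^+=A_{ii}\tilde x_i+B_i\tilde u_i+\sum_{j\in\mathcal M_i}A_{ij}\zeta_{ij},\qquad p_{ij}^+=\tilde x_j-\zeta_{ij}.$$

Here $\zeta_{ij}$ is the part of $\tilde x_j$ for which agent $i$ plans, and $p_{ij}^+$ is the remainder. Impose $\tilde x_i\in\alpha_i^x\mathbb X_i$, $\tilde u_i\in\alpha_i^u\mathbb U_i$ and $p_{ij},\zeta_{ij}\in\alpha_j^x\mathbb X_j$. Take any positive definite stage costs.

Since $D_{i,\tau}=0$, every state of $(A_{ii},B_i)$ can be steered to zero in $\tau$ steps. So there is a deadbeat gain $\tilde K_i$ with $(A_{ii}+B_i\tilde K_i)^\tau=0$. The fallback $\tilde u_i=\tilde K_i\tilde x_i$, $\zeta_{ij}=0$ has $F^{\tau+1}=0$. Agent $j$ reaches only itself and those $i$ with $j\in\mathcal M_i$. Take $\theta_{ij}$ uniform over $j\in\mathcal M_i\cup\{i\}$.

Apply Proposition 4.2 with $\mathcal P_j=\bar{\mathcal X}_j^N\times\prod_{l\in\mathcal M_j}\alpha_l^x\mathbb X_l$, using the offsets that give $\tilde u_j=\bar u_j$ and $\zeta=0$. Its hypothesis holds because $\tilde x_j=\bar x_j$ and $p_{ij}^+=\bar x_j\in\alpha_j^x\mathbb X_j$.

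Run Algorithm 1 on this network from $\tilde x(0)=x(0)$ and $p(0)=0$. Agent $i$ can compute $\tilde x_i$ and $\tilde u_i$ from its own offsets, and the fallback never uses $p$. Apply $u_i=\tilde u_i+f_i$ to the plant, where $f_i$ comes from (A.1) with $e_i=x_i-\tilde x_i$ and zero initial memory. Then

$$e_i^+=A_{ii}e_i+B_if_i+\sum_{j\in\mathcal M_i}A_{ij}(e_j+p_{ij}^+).$$

The auxiliary trajectory is admissible by Theorem 5.1. So $e_j\in(1-\alpha_j^x)\mathbb X_j$ implies $e_j+p_{ij}^+\in\mathbb X_j$, and the induction of part 1 shows that the true trajectory is admissible.

Let $\pi(k)$ be the least $m\ge0$ such that $p_{ij}(k)\in m\mathbb X_j$ for all $i,j$. Theorem 5.1(3)–(4) and the bound on $V(0)$ in B.4 give

$$\pi(k)\le b'\gamma_0^k|x(0)|,\qquad\gamma_0=\Big(\frac L{L+1}\Big)^{1/(2L)},\qquad L=N+\tau+1.$$

By Lemma A.1, for $k\ge1$,

$$\mu(e(k))\le\eta\max_{1\le l\le\min(\tau,k)}\big[\mu(e(k-l))+\pi(k-l+1)\big].$$

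Fix $\gamma\in(\max\{\gamma_0,\eta^{1/\tau}\},1)$, and choose $b''$ with $\eta\gamma^{-\tau}(b''+b')\le b''$. Induction from $e(0)=0$ gives $\mu(e(k))\le b''\gamma^k|x(0)|$. The state $\tilde x$ also decays at the rate $\gamma_0$, and $x=\tilde x+e$.

*Part 3.* Regard the coalitions of $\mathcal C$ as subsystems. Part 2 then applies for as long as $\sigma(k)\succeq\mathcal C$. Also fix a design from Theorem 3.1(2) for the original subsystems. Its set $\mathcal X_{\mathcal C^{\rm dec}}$ is a neighbourhood of the origin. Since $\bar{\mathcal X}_{\mathcal C}^N$ is bounded, there is a time $k_0$, independent of $x(0)$ and $\sigma$, at which $x(k_0)\in\mathcal X_{\mathcal C^{\rm dec}}$.

At time $k_0$, restart Algorithm 1 with the second design. Proposition 4.1 and Theorem 5.1 cover every later signal, and the two exponential bounds combine. ∎

### B.7. Proof of Proposition 5.6

By scaling, the initial problems are feasible and $V(0)\le b_0|x(0)|^2$. Recording a disturbance preserves (B.2), by the definition of $r_{ij}$, so all later problems are feasible.

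The true value $y_i(k)$ is the sum of the shares plus the responses to the unrecorded disturbances. Each $d_j(s)$ with $s<k$ contributes at most $r_{ij}(k-s-1)$ to the bound on $H_iy_i(k)$, either through the allowances or directly. Hence $H_iy_i(k)\le(1-\varepsilon)\mathbf 1+\varepsilon\mathbf 1$.

Let $\beta^k$ be the array recorded at time $k$, so that $Z^k=P_k(Z^{k-1}+\beta^k)+\delta^k$. We have $\|\beta^s\|_k\le\lambda^{k-s}\bar d$, where $\bar d$ is a fixed multiple of $\sup_t|d(t)|$. The arguments for (B.4) and (B.6) now give

$$V(k)+\Delta_k\le\big(\sqrt{V(k-1)}+\bar d\big)^2,\qquad V(k)\le\frac{2\Gamma^2}{1-\lambda}E(k)+\frac{2\bar d^2}{(1-\lambda)^2}.$$

By the second inequality, $(1-\lambda)E\ge2\kappa U-C\bar d^2$ for some constants $\kappa\in(0,1)$ and $C$. By the first and Young's inequality,

$$U(k)\le(1+\kappa)U(k-1)-(1-\lambda)E(k-1)+(1+\kappa^{-1})\bar d^2\le(1-\kappa)U(k-1)+C'\bar d^2.$$

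Iterating gives $V(k)\le2(1-\kappa)^kV(0)+C'\bar d^2/\kappa$. The sum of the shares at time $k$ is $O(\sqrt{V(k)})$ by (3). The unrecorded responses add $O(\sup_t|d(t)|)$, because $F$ is Schur. ∎
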